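# Quantum neural networks become Gaussian processes at a critical depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outputs of a Haar random quantum neural network (QNN) on $n$ qubits converge to a Gaussian process (GP) with the fidelity kernel. We determine when circuits of random two-qubit gates do the same. In every regularly connected architecture, we prove that the GP appears a polylogarithmic number of layers after the output variance comes within a polynomial factor of its Haar value. Polylogarithmic depth therefore suffices for global Pauli observables, while single-qubit observables need depth $\Theta(n)$. For fully connected circuits with a single-qubit observable we locate the transition exactly: the QNN forms a GP if and only if its depth exceeds $n\ln2/\ln(5/2)$ by a diverging amount. At diverging sublinear depths, its outputs on product inputs converge to a different process. This is a Gaussian scale mixture with kurtosis $15/2$, an infinite sixth moment, and an explicit kernel built from single-qubit overlaps. High moments of the normalized output diverge at every linear depth, so the threshold cannot be reached by matching moments with the Haar measure.

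---

Wide classical neural networks with random weights are Gaussian processes (GPs) [1]. The range of this description is also understood: it fails when the depth becomes comparable to the width [2]. García-Martín, Larocca and Cerezo proved a quantum counterpart [3]. If a quantum neural network (QNN) is a Haar random unitary, its Pauli expectation values converge to a GP whose covariance is the fidelity kernel. Versions for Haar random symplectic and matchgate unitaries followed [4, 5]. Sums of many local observables with small light cones are also Gaussian, by a different mechanism [6].

A Haar random unitary takes exponentially many gates, so it is natural to ask how deep an actual circuit must be for the theorem of Ref. [3] to apply, and what happens before then. Ref. [3] notes that a $k$-design reproduces $k$ moments. With spectral gap bounds [7, 8], this gives the GP when the depth $t$ satisfies $t/n\to\infty$. Recent work on the distribution of output probabilities also starts from designs [9, 10]. Designs of logarithmic depth [11–13] do not answer the question, because a Pauli expectation value is a difference of two probabilities that agree up to $2^{-n/2}$. Statistical mechanics arguments indicate that operator trajectories of small support dominate local correlators [14], and that higher moments equilibrate later than lower ones [15]. To our knowledge, no limit theorem for such expectation values was known at diverging depths of order $n$ or less.

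In this work we prove such theorems. We show that a bound on the variance, the quantity studied in the theory of barren plateaus [16, 17], forces the whole process to become Gaussian in any geometry. We then find the critical depth of fully connected circuits up to an additive constant, and the process that replaces the GP at sublinear depth. Table I lists the results.

## I. Gaussian processes and finite-depth QNNs

Let $d=2^n$. A *layer* applies independent Haar random gates from $\mathbb U(4)$ to disjoint pairs of qubits. A QNN of depth $t$ is a product of layers $U_t=V_1V_2\cdots V_t$, numbered from the measurement towards the input. As in Ref. [3], the observable $O$ is Hermitian and traceless with $O^2=\mathbb 1$. The output on a state $\rho$ is

$$C_t(\rho)=\mathrm{Tr}[U_t\rho U_t^\dagger O].$$

Depths, observables and states may depend on $n$, and limits are taken as $n\to\infty$.

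**Definition 1 (Haar GP).** The QNN *forms the Haar GP* at depth $t$ if, for every fixed $m$ and all states $\rho_1,\dots,\rho_m$ with $\mathrm{Tr}[\rho_i\rho_j]\to\Sigma_{ij}$, the vector $\sqrt d\,(C_t(\rho_1),\dots,C_t(\rho_m))$ converges in distribution to $\mathcal N(0,\Sigma)$.

The states in this definition may be entangled or mixed.

**Definition 2 (Architectures).** Fix an integer $r$. A *window* is a run of $r$ consecutive layers. An architecture is *$r$-connected* if the gates of every window form a connected graph on the $n$ qubits. In the *fully connected* QNN, $n$ is even and each layer uses an independent uniformly random perfect matching. Probabilities then include the choice of matchings.

Brickwork circuits in any fixed dimension are $r$-connected. The graph may change from one window to the next.

| Architecture | Observable | Depth | Outputs | Statement |
|---|---|---|---|---|
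| $r$-connected | any | Haar variance, plus $\omega(\log^3n)$ | Haar GP | Theorem 1 |
| $r$-connected | global Pauli | $\omega(\log^3 n)$ | Haar GP | Theorem 2 |
| $r$-connected | any | $t\ge3.2\,rn$ | Haar GP | Theorem 2 |
| $r$-connected | $Z_1$ | $t\le n/10$ | not the Haar GP | Theorem 2 |
| fully connected | $Z_1$ | $t-t_*\to\infty$ | Haar GP | Theorem 3 |
| fully connected | $Z_1$ | $t\le t_*+\mathcal O(1)$ | not Gaussian | Theorem 3 |
| fully connected | $Z_1$ | $1\ll t\ll n$ | heavy-tailed process | Theorem 4 |

**Table I. Overview of the results.** Here $t_*=n\ln2/\ln(5/2)\approx0.756\,n$.

## II. The depth at which QNNs form GPs

All proofs are in the Supplemental Information (SI).

### A. The Gaussian component of the output

Expand $O_t=U_t^\dagger OU_t$ in Pauli strings, and let $p_t(P)$ be the mean squared coefficient of $P$. This is a probability distribution. For a set of qubits $H$, let $q_t(H)$ be the probability that $P$ is the identity on all of $H$. Our main tool says that, once the observable has spread, the output contains a copy of the Haar GP as an orthogonal component.

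**Lemma 1.** Fix $c>0$ and $x\in[1/2,1)$, and suppose that

$$q_s(H)\le n^c\,x^{|H|}\quad\text{for all }H.\tag{1}$$

Let $J\le n$ satisfy $J/\log^3n\to\infty$, and let $t\ge s+3Jr$. Assume that layers $s+1,\dots,s+3Jr$ have a fixed $r$-connected wiring. The other layers may have fixed or independent random wirings. Then $C_t(\rho)=G(\rho)+R(\rho)$, where $\mathbb E[G(\rho)R(\rho)]=0$ and, for every fixed $k$,

$$d^{k/2}\,\mathbb E[G(\rho_1)\cdots G(\rho_k)]=\sum_{\text{pairings}}\ \prod_{\{i,j\}}\mathrm{Tr}[\rho_i\rho_j]+o(1).\tag{2}$$

The sum is over pairings of $\{1,\dots,k\}$ and is zero for odd $k$. If $x=1/2$, then also $d\,\mathbb E[R(\rho)^2]=o(1)$. The errors are uniform in the states and in the wiring.

Orthogonality gives $d\,\mathbb E[R^2]=d\,\mathbb E[C_t^2]-\mathrm{Tr}[\rho^2]+o(1)$. Any departure from the Haar GP must therefore show up as excess variance.

### B. The variance controls the whole process

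**Theorem 1.** Consider any $r$-connected architecture and any observable $O$. Suppose that $\sup_\rho\mathbb E[C_s(\rho)^2]\le\mathrm{poly}(n)/d$. Then the QNN forms the Haar GP at every depth $t$ with $(t-s)/\log^3n\to\infty$.

The hypothesis involves only two copies of the circuit. The conclusion is a statement about distributions, and the corresponding statement about moments is false.

**Proposition 1.** Let $O=Z_1$ and let $\rho$ be a pure product state. In any architecture, and for every $k\ge1$,

$$\mathbb E\big|\sqrt d\,C_t(\rho)\big|^k\ \ge\ \frac{2^{nk/2}}{(k+1)(k+4)^{3t}}.$$

In particular, if $t=\mathcal O(n)$, all sufficiently high even moments of $\sqrt d\,C_t(\rho)$ diverge.

So $t/n\to\infty$ is the limit of any proof that matches all moments of this output with Gaussian ones.

### C. Global and local observables

The depth needed depends strongly on how many qubits are measured.

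**Theorem 2.** Consider any $r$-connected architecture.

(a) If $O$ is a Pauli string that acts nontrivially on all but $\mathcal O(\log n)$ qubits, the QNN forms the Haar GP whenever $t/\log^3n\to\infty$.

(b) For every $O$, it forms the Haar GP whenever $t\ge3.2\,rn$.

(c) If $O=Z_1$ and $t\le n/10$, then $\sqrt d\,|C_t(|0\rangle\langle0|^{\otimes n})|\to\infty$ in probability, so the QNN does not form the Haar GP.

Part (c) is an explicit form of the gate-by-gate anticoncentration argument of Ref. [18]. One-dimensional brickwork circuits are relative-error designs of every fixed order at logarithmic depth [12]. With a local observable, they still need linear depth to form the Haar GP.

### D. The critical depth of fully connected QNNs

**Theorem 3.** Consider the fully connected QNN with $O=Z_1$, and let $t_*=n\ln2/\ln(5/2)$. For any sequence of depths $t$, the following are equivalent.

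(i) $t-t_*\to+\infty$.

(ii) The QNN forms the Haar GP.

(iii) For a pure product input $\rho$, there are constants $a_n,b_n$ such that $a_nC_t(\rho)+b_n$ converges in distribution to $\mathcal N(0,1)$.

Thus there is no Gaussian phase with some other kernel or normalization below the threshold.

### E. The process at sublinear depth

Two objects describe the limit. The first is the function

$$Q(x)=\lim_{j\to\infty}\left(\tfrac52\right)^jf^{\circ j}(x),\qquad f(x)=\frac{2x+3x^2}{5},\qquad|x|\le\tfrac13,$$

where $f^{\circ j}$ is the $j$-th iterate. It equals the convergent product $x\prod_{j\ge0}(1+\frac32f^{\circ j}(x))$.

The second is a multiplicative cascade. Let $(\sqrt\alpha,\sqrt\beta)$ have density $24uv$ on the triangle $u,v>0$, $u+v<1$. Start with unit mass at the root of a binary tree. At each vertex, independently, give the two children $\frac52\alpha$ and $\frac52\beta$ times its mass. The total mass $W_j$ of generation $j$ is a martingale, and we call its limit $W$.

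**Theorem 4.** Consider the fully connected QNN with $O=Z_1$, with $t\to\infty$ and $t/n\to0$. Let $\rho_1,\dots,\rho_m$ be product states, pure or mixed, whose Bloch vectors $b_i(\cdot)$ satisfy

$$\frac1{3n}\sum_{i=1}^nb_i(\rho_l)\cdot b_i(\rho_{l'})\to\kappa_{ll'}.$$

Then

$$\left(\tfrac52\right)^{t/2}\big(C_t(\rho_1),\dots,C_t(\rho_m)\big)\ \Longrightarrow\ \sqrt W\,(g_1,\dots,g_m),$$

where $g$ is a centered Gaussian vector, independent of $W$, with covariance $Q(\kappa_{ll'})$. Moreover, $\mathbb EW=1$, $\mathbb EW^2=5/2$ and $\mathbb EW^3=\infty$.

Every nondegenerate marginal of the limit has kurtosis $15/2$. Its tail follows from a theorem on cascades [19]: if the weights $A_1,A_2$ are bounded and have a density, $\mathbb E[A_1+A_2]=1$, and $\mathbb E[A_1^\gamma+A_2^\gamma]=1$ for some $\gamma>1$, then $y^\gamma\Pr(W>y)$ has a finite positive limit. With Eq. (9) below, the marginals have tails of order $y^{-\nu}$, where $\nu\approx5.64$ is the root above $2$ of

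$$48\,(5/2)^{\nu/2}=(\nu+2)(\nu+3)(\nu+4).$$

The kernel changes too. The function $Q(\kappa)$ depends only on single-qubit marginals, so it is a projected quantum kernel in the sense of Ref. [20]. For example, the orthogonal inputs $|00\cdots0\rangle$ and $|10\cdots0\rangle$ give asymptotically equal normalized outputs when $1\ll t\ll n$, and independent ones above $t_*$.

## III. Discussion and Outlook

We have shown that the GP of Ref. [3] describes circuits of local gates in every regularly connected geometry, and that a variance calculation certifies its onset. For fully connected QNNs with a local measurement, depth plays the opposite role to the one it has in classical networks. The prior is non-Gaussian while the depth is small compared with the number of qubits, and becomes Gaussian at a critical ratio of the two.

This matters for Bayesian learning. Given noiseless observations, the predictive mean of the process in Theorem 4 does not depend on $W$, and equals that of GP regression with the kernel $Q(\kappa)$. For product encodings of classical data, this kernel is classically computable. The outputs are still exponentially small in $t$, so these results do not remove the measurement cost of barren plateaus.

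Several questions remain open. We prove the exact threshold, and non-Gaussianity under every normalization, only for the fully connected architecture. On a lattice, typical outputs may decay faster than their standard deviation [14], so the threshold could come earlier than the variance suggests. We have not identified the limit law when $t/n$ tends to a positive constant below $t_*/n$. The exponent in $\log^3n$ is probably not optimal.

## IV. Methods

### A. Sketch of the proof of Gaussian convergence

We divide the qubits into blocks of logarithmic size. After each of $J$ windows, we discard the Pauli strings that are trivial on some block. What survives is $G$. The discarded paths are orthogonal to it, and they are responsible for the divergence in Proposition 1.

A spectral gap alone needs depth of order $nk$ to control the $k$-th moment of $G$, because the moment vectors of the state and of the observable start with norm up to $d^{k/2}$ times their equilibrium scale. We remove this factor first. After one window, a moment vector lies mostly in the span of block permutations with few domain walls, unless its norm has dropped sharply. Averages of product states have small overlap with all such configurations. The truncation gives averages of the observable the same property. The norm must therefore fall quickly until it is near equilibrium, and the gap then finishes the proof.

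The estimate for one window is in the spirit of the exponential decay lemma of Ref. [21]. An iteration that shrinks the logarithm of an error also appears in Ref. [13], for second moments.

### B. Sketch of the proof of the transition

In the fully connected QNN, a path stays on a single qubit with probability $2/5$ per layer. These paths contribute variance of order $(2/5)^t$, which equals $1/d$ at $t=t_*$. We show that the whole excess variance is at most of this order, so Lemma 1 applies above $t_*$. Below $t_*$, the squared single-qubit amplitudes form a martingale with the cascade $W_j$ as its initial part. A time-reversal symmetry shows that the remaining paths cannot cancel its heavy tails.

---

# Supplemental Information

Section A collects second-moment identities, and Section B proves the estimates on higher moments. Sections C–E prove Lemma 1 and Theorems 1 and 2. Section F treats a single gate and proves Proposition 1. Section G analyzes the fully connected QNN, and Sections H and I prove Theorems 3 and 4.

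Throughout, $n$ is large and $[n]=\{1,\dots,n\}$. The letter $K$ denotes constants that may change from line to line and depend only on $r$, $k$, $c$ and $x$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm of an operator and for the induced norm of a superoperator.

## A. Preliminaries

The following facts are standard [22–24]. A Haar gate acts on the 15 nonidentity two-qubit Pauli operators by an orthogonal matrix whose entries are centered, uncorrelated and of variance $1/15$. Hence $p_t$ is the law of a Markov chain. Each gate leaves the identity on its pair unchanged, and replaces any other Pauli operator by a uniformly random nonidentity one.

Cut the circuit into pieces that each act on every qubit, and expand the evolving observable in Pauli strings at the cuts. Distinct sequences of strings, called *Pauli paths*, give orthogonal contributions in $L^2$. The mean squared amplitude of a path is its probability under the chain.

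We say that a gate on the pair $e$ *cuts* $H$ if $|e\cap H|=1$. Such a gate updates $q$ by

$$q(H)\mapsto\tfrac45\,q(H\cup e)+\tfrac15\,q(H\setminus e),\tag{3}$$

because 3 of the 15 nonidentity operators are trivial on a given qubit. Other gates leave $q(H)$ unchanged. Since $\frac45x+\frac1{5x}\le1$ for $x\in[1/4,1]$, condition (1) persists at all depths beyond $s$.

Similarly, if a gate cuts $A$, the mean purity of $A$ after the gate is

$$\tfrac25\,\mathrm{Tr}[\rho_{A\cup e}^2]+\tfrac25\,\mathrm{Tr}[\rho_{A\setminus e}^2],\tag{4}$$

where $\rho$ is the state before the gate.

## B. Moment operators

Fix $k$, and regard operators on $k$ copies of the system as vectors. For a set of qubits $A$, let $\mathcal P_A$ be the $k$-fold twirl over all unitaries on $A$. It is the orthogonal projector onto the span of the normalized permutation operators $|\sigma\rangle_A$, $\sigma\in S_k$, tensored with arbitrary operators elsewhere. For $\sigma\ne\tau$ we have $|\langle\sigma|\tau\rangle_A|\le2^{-|A|}$. The *moment operator* $\Phi$ of a circuit is the ordered product of the projectors $\mathcal P_e$ of its gates. Everything in this section holds for either time direction.

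### 1. A gap for connected windows

We use three published results.

* On a line of qubits, $\sum_i(1-\mathcal P_{\{i,i+1\}})\ge\Delta_k(1-\mathcal P_{\rm line})$, where $\Delta_k>0$ does not depend on the length [7].
* Suppose that $\sum_e(1-\mathcal P_e)\ge\Delta(1-\mathcal P)$, where $\mathcal P$ projects onto the common range of the $\mathcal P_e$, and that each $\mathcal P_e$ commutes with all but at most $g$ others. Then $\|\prod_e\mathcal P_e-\mathcal P\|\le(1+\Delta/g^2)^{-1/2}$ for any order of the product [25].
* The vertices of a finite connected graph can be ordered so that consecutive vertices are at distance at most 3 [26].

For each consecutive pair in such an ordering we fix a path of length at most 3, and call it a *link*. A similar reduction of a general geometry to a line is used in Ref. [11].

**Supplemental Lemma 1.** There is $\theta=\theta(k,r)\in(0,1)$ such that $\|\Phi-\mathcal P_S\|\le\theta$ for every circuit of at most $r$ layers on a set $S$ whose gates connect $S$.

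*Proof.* The gates of the link from $u$ to $v$ generate all unitaries on its at most four qubits. So the kernel of $\sum_{e\in\rm link}(1-\mathcal P_e)$ lies in the range of $\mathcal P_{\{u,v\}}$. These operators act on a space of bounded dimension, and therefore

$$1-\mathcal P_{\{u,v\}}\le K\sum_{e\in\rm link}(1-\mathcal P_e).$$

Degrees are at most $r$, so each gate belongs to at most $K$ links. Summing over links and using the first result gives $\sum_e(1-\mathcal P_e)\ge K^{-1}(1-\mathcal P_S)$. The second result applies with $g=2r$. ∎

### 2. Blocks and tame vectors

Let $L=\lceil c_0\log_2n\rceil$, where $c_0\ge2$ is chosen so that $n^{c+2}x^L\to0$. This choice does not depend on $k$. For each window, order the qubits as above and divide the ordering into consecutive *blocks* $B_1,\dots,B_N$, with $L\le|B_j|<2L$. Let $\pi$ be the orthogonal projector that deletes the Pauli strings which are trivial on some block, and put $\Pi=\pi^{\otimes k}$.

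**Supplemental Definition 1.** A vector $X$ is *tame* for a window if the following holds. For every union of blocks $D$ and every choice of permutations $\sigma_B$ on the other blocks, the partial inner product satisfies

$$\Big\|\Big(\bigotimes_{B\not\subset D}\langle\sigma_B|\Big)X\Big\|\le2^{-k(n-|D|)/2}.$$

Equivalently, contracting $X$ with the unnormalized permutations leaves an operator of norm at most 1. Averages of tame vectors are tame.

**Supplemental Lemma 2.** The following vectors are tame:

(i) $\rho_1\otimes\cdots\otimes\rho_k$, for any states $\rho_i$;

(ii) $a^{\otimes k}$, if $\|a\|\le1$ and $\pi a=a$;

(iii) $n^{-c}d^{-1}\sum_Pp(P)\,P\otimes P$, for $k=2$, if the distribution $p$ obeys (1) with $x=1/2$.

*Proof.* In (i), the contraction is a partial trace of a state multiplied by a unitary. Its trace norm is at most 1.

In (ii), the partial trace of $a$ over each block is zero. The contraction thus vanishes if some $\sigma_B$ has a fixed point. Otherwise it is a network of $k$ copies of $a$ in which no edge joins a copy to itself. Contracting two tensors along all their common edges is a matrix product, and it creates no such edge. Repeated use of $\|AB\|\le\|A\|\|B\|$ gives the bound $\|a\|^k\le1$.

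In (iii), let $H$ be the union of the blocks that carry the identity permutation. The contraction of $P\otimes P/d$ vanishes unless $P$ is trivial on $H$, and in that case it has norm $2^{|H|}$. The total is at most $n^{-c}2^{|H|}q(H)\le1$. ∎

### 3. Decay of the norm

**Supplemental Lemma 3.** Let $\Phi$ be the moment operator of a connected window, and let $X'$ be $\Phi X$ or $\Pi\Phi X$. If $X'$ is tame for this window, then for every integer $\ell\ge1$,

$$\|X'\|\le KL\,\theta^\ell\,\|X\|+d^{-k/2}e^{KL^2\ell}.\tag{5}$$

*Proof.* **Labels.** The projector $\Pi$ is a tensor product of block projectors $\Pi_B$, and $\Pi_B$ commutes with $\mathcal P_B$. If $\sigma$ has a fixed point, then $\Pi_B|\sigma\rangle=0$. Otherwise $\|(1-\Pi_B)|\sigma\rangle\|\le k2^{-|B|}$, because the component of $|\sigma\rangle$ that is the identity on a given copy has norm $2^{-|B|}$.

Apply the Gram–Schmidt procedure to the vectors $|\sigma\rangle$ of the first kind, and separately to the vectors $\Pi_B|\sigma\rangle$ of the second kind. We obtain an orthonormal basis $\{|\tilde\sigma\rangle\}$ of the range of $\mathcal P_B$ on $B$. It consists of eigenvectors of $\Pi_B$, and

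$$|\tilde\sigma\rangle=|\sigma\rangle+\sum_\tau\mathcal O(2^{-L})\,|\tau\rangle.\tag{6}$$

This splits the space of each block into orthogonal sectors, labeled by $\sigma\in S_k$ or by $\perp$ for the kernel of $\mathcal P_B$. Call bond $j$ *intact* if $B_j$ and $B_{j+1}$ carry the same permutation label, and *broken* otherwise. Let $\Lambda_j$ be the projector onto an intact bond $j$. The $\Lambda_j$ commute with each other and with $\Pi$. The range of $\mathcal P_{B_j\cup B_{j+1}}$ is spanned by the vectors $|\sigma\rangle|\sigma\rangle$, so (6) gives

$$\|(1-\Lambda_j)\mathcal P_S\|\le K2^{-L}\quad\text{whenever }S\supseteq B_j\cup B_{j+1}.\tag{7}$$

**Many broken bonds.** For bond $j$, take the gates of the links between consecutive qubits of $B_j\cup B_{j+1}$. Repeatedly add any gate of the window that is applied after a chosen gate and shares a qubit with it. Let $S_j$ be the support of the resulting circuit, and $\Phi_j$ its moment operator. Its gates connect $S_j$, and $S_j$ lies within distance $r+3$ of the two blocks. Hence $S_j$ meets at most $KL$ of the other supports.

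Color the bonds with $\chi\le KL$ colors so that bonds of one color have disjoint supports. For a color class $\mathcal C$, the chosen gates can be commuted to the end of the window:

$$\Phi=\Big(\bigotimes_{j\in\mathcal C}\Phi_j\Big)\Phi_{\rm rest},\qquad\|\Phi_{\rm rest}\|\le1.$$

Write $\mathcal P=\mathcal P_{S_j}$ and $\Phi_j=\mathcal P+E$. Then $\mathcal PE=E\mathcal P=0$, and $\|E\|\le\theta$ by Supplemental Lemma 1. Put $\Omega_j=\Lambda_j+\theta^{-1}(1-\Lambda_j)$. We have

$$\Omega_j\Phi_j=\big[\mathcal P+(1-\mathcal P)\Omega_jE\big]+(\Omega_j-1)\mathcal P+\mathcal P(\Omega_j-1)E.$$

The bracket is block diagonal with respect to $\mathcal P$ and has norm at most 1. The other two terms have norm at most $K2^{-L}$, by (7). If $N_{\mathcal C}=\sum_{j\in\mathcal C}(1-\Lambda_j)$ counts the broken bonds in $\mathcal C$, it follows that

$$\|\theta^{-N_{\mathcal C}}\Phi\|\le(1+K2^{-L})^n\le2.$$

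Let $F$ project onto the label sequences with at most $h=\chi\ell$ broken bonds. Every other sequence has $N_{\mathcal C}>\ell$ for some color. Since $\Pi$ commutes with $F$,

$$\|(1-F)X'\|\le2\chi\,\theta^\ell\|X\|.$$

**Few broken bonds.** At most $n^h(k!+1)^{h+1}$ label sequences have $h$ or fewer broken bonds. In each of them at most $h+1$ blocks carry $\perp$, and the union $D$ of these blocks has at most $2L(h+1)$ qubits. Expand the other blocks using (6) and apply tameness. The component of $X'$ in this sector has norm at most

$$(1+K2^{-L})^n\,d^{-k/2}\,2^{kL(h+1)}.$$

Summing over the sectors, with $\log_2 n\le L$ and $h\le KL\ell$, gives $\|FX'\|\le d^{-k/2}e^{KL^2\ell}$. ∎

**Supplemental Lemma 4.** Suppose that $\|X_0\|\le1$, and that each $X_j$ is obtained from $X_{j-1}$ as in Supplemental Lemma 3 and is tame for its window. If $J/L^3\to\infty$, then $\|X_J\|\le d^{-k/2}e^{L^3}$ for large $n$.

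*Proof.* The numbers $y_j=\ln(d^{k/2}\|X_j\|)$ are nonincreasing, and $y_0\le kn$. If $y_j\ge L^3$, take $\ell=\lfloor y_j/(2KL^2)\rfloor$ in (5). This gives

$$e^{y_{j+1}}\le KL\theta^\ell e^{y_j}+e^{y_j/2}.$$

Here $\ell$ is at least a constant multiple of $L$, so the prefactor $KL$ is negligible. Thus $y_{j+1}\le(1-\delta/L^2)y_j$ for a constant $\delta>0$. The sequence falls below $L^3$ within $\mathcal O(L^2\ln(kn))=\mathcal O(L^3)$ steps. ∎

## C. Proof of Lemma 1

Divide layers $s+1,\dots,s+3Jr$ into three groups of $J$ windows. Start from $a_0=O_s/\sqrt d$, which has norm 1. For $j\le J$, obtain $a_j$ by evolving $a_{j-1}$ through window $j$ and applying the projector $\pi$ of that window. Write $a=a_J$, and let $a^\circ=O_{s+Jr}/\sqrt d$ be the operator without truncation. Define

$$G(\rho)=\sqrt d\;\mathrm{Tr}[a\rho'],$$

where $\rho'$ is the input evolved through all layers with index above $s+Jr$. This definition does not depend on $k$. It sums the Pauli paths with no trivial block at any of the $J$ cuts, so $G$ is orthogonal to $R=C_t-G$. By a union bound and the persistence of (1),

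$$\mathbb E\|a-a^\circ\|^2\le J\cdot n\cdot n^cx^L\to0.$$

Consequently $\|a\|\to1$ and $\|a\|_\infty\le d^{-1/2}+\|a-a^\circ\|\to0$ in probability. We always have $\|a\|\le1$ and $\mathrm{Tr}\,a=0$.

Let $X=\mathbb E[a^{\otimes k}]$ and $Y=\mathbb E[\rho_1''\otimes\cdots\otimes\rho_k'']$, where $\rho''$ is the input evolved through all layers with index above $s+2Jr$. Apply Supplemental Lemmas 2 and 4 to the first group of windows for $X$, and to the third group for $Y$. Both vectors have norm at most $d^{-k/2}e^{L^3}$. The moment operator $\Phi_{\rm mid}$ of the second group is within $\theta^J$ of $\mathcal P_{[n]}$. Therefore

$$d^{k/2}\,\mathbb E\prod_iG(\rho_i)=d^k\langle X|\Phi_{\rm mid}|Y\rangle=d^k\langle X|\mathcal P_{[n]}|Y\rangle+\mathcal O\big(\theta^Je^{2L^3}\big),\tag{8}$$

and the error tends to zero.

As in Ref. [3], inverting the Gram matrix of the permutations gives

$$\mathcal P_{[n]}=\sum_{\sigma,\tau}\big(\delta_{\sigma\tau}+\mathcal O(1/d)\big)|\sigma\rangle\langle\tau|.$$

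The number $d^{k/2}\langle\tau|Y\rangle$ has modulus at most 1, and it equals $\prod\mathrm{Tr}[\rho_i\rho_j]$ when $\tau$ is a pairing. The number $d^{k/2}\langle X|\sigma\rangle$ is the mean of a product of factors $\mathrm{Tr}[a^l]$, one for each cycle of $\sigma$, where $l$ is the cycle length. Each factor has modulus at most 1. It vanishes for $l=1$, tends to 1 in probability for $l=2$, and is bounded by $\|a\|_\infty$ for $l\ge3$. Only pairings survive, which proves (2).

Finally, let $x=1/2$ and $k=2$. For $j\ge1$,

$$\mathbb E\big[O_{s+jr}^{\otimes2}\big]/d=d^{-1}\sum_Pp_{s+jr}(P)\,P\otimes P.$$

After division by $n^c$, these vectors are tame by Supplemental Lemma 2(iii). So (8) also holds with $a^\circ$ in place of $a$, with an extra factor $n^c$ in the error. This gives $d\,\mathbb E[C_t(\rho)^2]=\mathrm{Tr}[\rho^2]+o(1)$. By orthogonality and (2), $d\,\mathbb E[R(\rho)^2]=o(1)$. ∎

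## D. Proof of Theorem 1

For $H\ne[n]$, take as input a Haar random pure state outside $H$, tensored with the maximally mixed state on $H$. The mean of $C_s^2$ is then $q_s(H)/(2^{n-|H|}+1)$. The hypothesis gives $q_s(H)\le\mathrm{poly}(n)\,2^{-|H|}$. Also $q_s([n])=0$, so (1) holds with $x=1/2$.

Apply Lemma 1 with $J=\min\{n,\lfloor(t-s)/3r\rfloor\}$. By (2), all joint moments of $\sqrt d\,(G(\rho_i))_i$ converge to those of $\mathcal N(0,\Sigma)$. A Gaussian law is determined by its moments, so this vector converges in distribution. Since $\sqrt d\,R(\rho_i)\to0$ in $L^2$, the outputs have the same limit. ∎

## E. Proof of Theorem 2

By Section D, for (a) and (b) it suffices to verify (1) with $x=1/2$ at a suitable depth $s$.

(a) Let $H_0$ be the set on which $O$ is trivial. Then $q_0(H)=\mathbf 1[H\subseteq H_0]\le2^{|H_0|}2^{-|H|}$, so we may take $s=0$.

(b) Put $g_s(H)=2^{|H|}q_s(H)$. By (3), a gate that cuts $H$ replaces $g(H)$ by $\frac45$ times the average of $g(H\cup e)$ and $g(H\setminus e)$. Unrolling this rule gives

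$$g_s(H)=\mathbb E\big[(4/5)^{\#\text{moves}}\,g_0(H_{\rm end})\big]$$

for a random walk on subsets that stops at $\emptyset$ and at $[n]$. By connectivity, a walk that has not stopped moves at least once per window. We have $g_0\le2^n$ everywhere, and $g_0\le1$ at the two stopping sets. Thus $g_s\le1+2^n(4/5)^{\lfloor s/r\rfloor}$, which is at most 2 for $s=r\lceil3.11n\rceil$.

(c) Let $z_j$ be the expectation of $Z_1$ after the $j$-th gate that acts on qubit 1, counted from the input, with $z_0=1$. Let $y\in\mathbb R^{15}$ list the Pauli expectations of the pair just before this gate. Then $|y|\ge|z_{j-1}|$, and $z_j$ has conditional variance $|y|^2/15$.

The diagonal of a Haar conjugate of a Hermitian matrix is a linear image of the uniform measure on a convex polytope [27]. So the conditional law of $z_j$ is log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation, which gives

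$$\Pr\big(|z_j|\le u|z_{j-1}|\ \big|\ \text{earlier gates}\big)\le2\sqrt{15}\,u\le8u.$$

Each $\ln|z_{j-1}/z_j|$ is thus conditionally dominated by $\ln8$ plus an exponential variable of mean 1. There are at most $n/10$ such terms. With probability tending to 1, we get $-\ln|C_t|\le(1+\ln8)n/10+o(n)<0.31n$. Since $\ln\sqrt d>0.34n$, the claim follows. ∎

## F. A single gate, and the proof of Proposition 1

**Supplemental Lemma 5.** Conjugate a single-qubit Pauli operator by a Haar gate. Let $\alpha$ and $\beta$ be the sums of squared coefficients of the single-qubit Pauli operators on the first and second qubit. Then, for $p,q\ge0$,

$$\mathbb E[\alpha^p\beta^q]=\frac{24\,\Gamma(2p+2)\,\Gamma(2q+2)}{\Gamma(2p+2q+5)}.\tag{9}$$

Equivalently, $(\sqrt\alpha,\sqrt\beta)$ has the density given in Section II E.

*Proof.* Use the isomorphism $\mathfrak{su}(4)\cong\mathfrak{so}(6)=\bigwedge^2\mathbb R^6$, under which a Haar gate acts as a Haar element of $\mathbb{SO}(6)$. The Pauli operators of the first qubit span the exterior square of the first three coordinates, and those of the second qubit span that of the last three. The operator $e_1\wedge e_2$ is mapped to $u\wedge v$, where $(u,v)$ is a uniformly random orthonormal pair.

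Let $M$ be the $2\times2$ Gram matrix of the first three coordinates of $u$ and $v$. Then $\alpha=\det M$ and $\beta=\det(1-M)$. The matrix $M$ has the matrix beta distribution with parameters $(\frac32,\frac32)$ [28]. Hence

$$\mathbb E[\alpha^p\beta^q]=B_2(\tfrac32+p,\tfrac32+q)\big/B_2(\tfrac32,\tfrac32),$$

where $B_2(a,b)=\Gamma_2(a)\Gamma_2(b)/\Gamma_2(a+b)$ and $\Gamma_2(a)=\sqrt\pi\,\Gamma(a)\Gamma(a-\frac12)$. By the duplication formula, $\Gamma_2(a)$ is proportional to $4^{-a}\Gamma(2a-1)$. This gives (9). ∎

From now on, $\lambda=2/5$. Equation (9) gives $\mathbb E\alpha=\frac15$, $\mathbb E\alpha^2=\frac1{14}$, $\mathbb E\alpha\beta=\frac3{140}$ and $\mathbb E\alpha^3=\frac1{30}$. For the cascade, it follows that

$$\mathbb EW_j=1,\qquad\mathbb EW_{j+1}^2=\tfrac{25}{28}\,\mathbb EW_j^2+\tfrac{15}{56},\qquad\mathbb EW_j^3\ge\left(\tfrac{25}{24}\right)^j.\tag{10}$$

So $W_j\to W$ in $L^2$, with $\mathbb EW^2=5/2$. By Jensen's inequality $\mathbb EW^3\ge\mathbb EW_j^3$ for all $j$, and thus $\mathbb EW^3=\infty$.

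*Proof of Proposition 1.* Let $b$ and $b'$ be the Bloch vectors of qubit 1 before and after a gate on it. Inserting a Haar rotation of the partner qubit before the gate does not change the law of $b'$. Averaging over this rotation removes every Pauli expectation of the pair except $b$. Jensen's inequality gives $\mathbb E|b'|^k\ge\mathbb E[\alpha^{k/2}]\,|b|^k$, and by (9),

$$\mathbb E[\alpha^{k/2}]=\frac{24}{(k+2)(k+3)(k+4)}\ge(k+4)^{-3}.$$

At most $t$ gates act on qubit 1. Provided at least one does, the final Bloch vector is isotropic, so $\mathbb E|C_t|^k=\mathbb E|b_{\rm final}|^k/(k+1)$. The trivial case in which no gate touches the measured qubit is understood to be excluded from the proposition. ∎

## G. The fully connected QNN

### 1. The variance

Start from $A=\{1\}$, apply (4) through $t\ge1$ layers, and average over the matchings. The mean purity of qubit 1 becomes $\sum_Aw_t(A)\mathrm{Tr}[\rho_A^2]$, with weights $w_t\ge0$. The rule (4) conserves

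$$\sum_Aw_t(A)2^{-|A|}=\tfrac12,\qquad\sum_Aw_t(A)2^{|A|}=2.\tag{11}$$

The final Bloch vector is isotropic, so

$$\mathbb E[C_t(\rho)^2]=\tfrac23\sum_Aw_t(A)\big(\mathrm{Tr}[\rho_A^2]-2^{-|A|}\big).\tag{12}$$

Subtracting the two identities in (11) gives $w_t([n])(d-1/d)\le3/2$. With $u_t=\sum_{0<|A|<n}w_t(A)$, we obtain

$$\mathbb E[C_t(\rho)^2]\le\frac d{d^2-1}\Big(\mathrm{Tr}[\rho^2]-\frac1d\Big)+\tfrac23u_t.\tag{13}$$

The first term is the Haar variance.

**Supplemental Lemma 6.** The sequence $u_t$ is nonincreasing, and $u_t\le K\lambda^t$ for $t\le n$.

*Proof.* Let $T$ be the action of one layer on functions of $a=|A|$. Let $b$ be the number of gates that cut $A$. Each of them changes $a$ by $+1$ or $-1$, with weight $2/5$ each. Thus $T1(a)=\mathbb E[(4/5)^b]\le1$. The sets $\emptyset$ and $[n]$ are absorbing, so $u_t$ is nonincreasing.

For $a\le n/2$, reveal the partners of unmatched elements of $A$ one at a time. This can be done at least $\lceil a/2\rceil$ times, and each of these partners lies outside $A$ with conditional probability at least $1/4$. By the symmetry $a\leftrightarrow n-a$,

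$$T1(a)\le(19/20)^{\min(a,n-a)/2}.\tag{14}$$

Next let $\varphi(a)=a2^{-a}$. After weighting by $2^{-a}$, each cut changes $a$ by $+1$ with probability $1/5$ and by $-1$ with probability $4/5$. Since $\mathbb Eb=a(n-a)/(n-1)$,

$$T\varphi(a)=\varphi(a)\Big(\lambda+\frac35\,\frac{a-1}{n-1}\Big)\le\lambda\varphi(a)+\frac1n.\tag{15}$$

Put $m_t=\sum_{0<|A|<n}w_t(A)[\varphi(|A|)+\varphi(n-|A|)]$. Equations (15) and (14) give, for an absolute constant $K_0$,

$$m_{t+1}\le\lambda m_t+2u_t/n,\qquad u_{t+1}\le K_0m_t+u_t/5.$$

So $m_t+10u_t/n$ is multiplied by at most $\lambda+10K_0/n$ in each step. This gives $m_t\le K\lambda^t$ for $t\le n$. Summing the second inequality, with $1/5<\lambda$, proves the bound on $u_t$. ∎

### 2. The single-qubit paths

Evolve $Z_1$ and project onto single-qubit Pauli operators after every layer. Let $v_{t,i}\in\mathbb R^3$ be the resulting coefficients on qubit $i$. For $t\ge1$, given their lengths, these vectors have independent uniform directions, because layer $t$ absorbs single-qubit rotations. Define

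$$\xi_{t,i}=\lambda^{-t}|v_{t,i}|^2,\qquad\Xi_t=\sum_i\xi_{t,i},\qquad I_t=\mathbb E\sum_i\xi_{t,i}^2.$$

**Supplemental Lemma 7.** The process $\Xi_t$ is a martingale of mean 1. For fixed $j$, $\Xi_j\Rightarrow W_j$. For $j\le t\le n$,

$$\mathbb E\,\Xi_t^2\le K,\qquad I_t\le\left(\tfrac{25}{28}\right)^t+\frac Kn,\qquad\mathbb E(\Xi_t-\Xi_j)^2\le K\Big[\left(\tfrac{25}{28}\right)^j+\frac tn\Big].$$

In particular, $\Xi_t\Rightarrow W$ if $t\to\infty$ and $t/n\to0$.

*Proof.* A gate on $\{i,l\}$ rotates the vector $(v_i,v_l,0)\in\mathbb R^{15}$, and we keep six coordinates $(v_i',v_l')$. On average this keeps a fraction $6/15=\lambda$ of the squared norm, so $\Xi_t$ is a martingale. Given the past and the matching, the gates contribute independently, each at most $\lambda^{-1}(\xi_i+\xi_l)$. Hence

$$\mathbb E(\Xi_{t+1}-\Xi_t)^2\le13\,I_t.$$

The conditional mean of $|v_i'|^4+|v_l'|^4$ is a homogeneous quartic polynomial, invariant under separate rotations of $v_i$ and $v_l$. Since $\mathbb E[\alpha^2+\beta^2]=1/7$, it is at most $\frac17(|v_i|^4+|v_l|^4)+K|v_i|^2|v_l|^2$. A given pair is matched with probability $1/(n-1)$, so

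$$I_{t+1}\le\tfrac{25}{28}I_t+\frac Kn\,\mathbb E\,\Xi_t^2.$$

Therefore $\mathbb E\,\Xi_t^2+130I_t$ grows by a factor of at most $1+K/n$ per step. This proves the first bound, and the two displayed inequalities then give the other two.

For fixed $j$, with probability $1-\mathcal O(1/n)$ no gate in the first $j$ layers joins two qubits that are already in the light cone of qubit 1. On this event the masses $\xi$ split exactly as in the cascade, by Supplemental Lemma 5. ∎

## H. Proof of Theorem 3

**(i) implies (ii).** Put $s=n/2$, and let $|P|$ be the number of qubits on which $P$ acts. For the input $|0\rangle^{\otimes n}$ we have $\mathbb E[C_s^2]=\sum_Pp_s(P)3^{-|P|}$. By (13) and Supplemental Lemma 6, this is at most $K(0.64)^n$. Markov's inequality gives

$$\Pr\big(|P|\le n/4+1\big)\le K\,3^{n/4}(0.64)^n\le K(0.85)^n.$$

The law of the support of $P$ is invariant under permutations of qubits $2,\dots,n$. Given $|P|>n/4+1$, the support therefore avoids $H$ with probability at most $(3/4)^{|H|-1}$. So (1) holds with $x=0.85$.

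A given set of $2j$ qubits is matched within itself with probability $\binom{n/2}j/\binom n{2j}$. Since $\binom n{2j}\ge\binom{n/2}j^2$, four random matchings fail to connect the qubits with probability at most

$$\sum_{1\le j\le n/4}\binom{n/2}j^{4}\binom n{2j}^{-3}\le\sum_{1\le j\le n/4}\binom{n/2}j^{-2}=\mathcal O(n^{-2}).$$

Take $r=4$ and $J=\lfloor n/60\rfloor$, so that $s+3Jr\le0.7n\le t$. Let $\mathcal E$ be the event that layers $s+1,\dots,s+3Jr$ are 4-connected. It has probability $1-\mathcal O(1/n)$. Lemma 1 applies, uniformly, when we condition on any wiring of these layers in $\mathcal E$. By orthogonality and (13),

$$d\,\mathbb E[\mathbf 1_{\mathcal E}R(\rho)^2]\le d\,\mathbb E[C_t(\rho)^2]-\Pr(\mathcal E)\,\mathrm{Tr}[\rho^2]+o(1)\le d\,u_t+o(1).$$

Since $d=\lambda^{-t_*}$, Supplemental Lemma 6 gives $d\,u_t\le K\lambda^{\min(t,n)-t_*}\to0$. We conclude as in Section D.

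**(ii) implies (iii).** Take $a_n=\sqrt d$ and $b_n=0$.

**(iii) implies (i).** Suppose that $t-t_*$ is bounded above along a subsequence. By the convergence of types theorem, all nondegenerate limits of a sequence under affine normalizations are affine images of one another. It is enough to find a further subsequence with a nondegenerate limit that is not Gaussian.

If $t=0$, the output is deterministic and (iii) fails. If $t\ge1$ is constant along a subsequence, then $|C_t|\le1$, and the single-qubit paths contribute variance $\lambda^t/3$. Any subsequential limit is then bounded and nondegenerate, hence not Gaussian.

Now let $t\to\infty$. By (13) and Supplemental Lemmas 6 and 7, both $\lambda^{-t/2}C_t$ and $\Xi_t$ are bounded in $L^2$. Pass to a subsequence along which they converge in distribution, to $X$ and $\Xi$ respectively. We show that $\mathbb EX^6=\infty$.

Independently for each gate $V$, replace it with probability $1/2$ by its time reverse $(Y\otimes Y)\overline V(Y\otimes Y)$, where $Y$ is the Pauli matrix. This preserves the Haar measure. Since $Y\overline PY=-P$ for each nonidentity single-qubit Pauli matrix $P$, it flips the sign of exactly those transition amplitudes that change the weight $|P|$. Averaging over the replacements deletes every path whose weight ever changes. What remains is

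$$C^{(1)}=\sum_iv_{t,i}\cdot b_i(\rho).$$

By Jensen's inequality, $\mathbb E\,\psi(|C_t|)\ge\mathbb E\,\psi(|C^{(1)}|)$ for every increasing convex $\psi$.

Given the lengths $|v_{t,i}|$, the variable $\lambda^{-t/2}C^{(1)}$ is a sum of independent centered uniform variables. Its variance is $\Xi_t/3$ and its fourth moment is at most $3(\Xi_t/3)^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{\Xi_t}/3$. A second use of Jensen's inequality gives

$$\mathbb E\,\psi\big(\lambda^{-t/2}|C_t|\big)\ge\mathbb E\,\psi\big(\sqrt{\Xi_t}/3\big).$$

Take $\psi(y)=y^6$ up to a cutoff, continued along its tangent line. The $L^2$ bounds let us pass to the limit in $n$. Removing the cutoff gives $\mathbb EX^6\ge3^{-6}\,\mathbb E\,\Xi^3$.

The martingale property gives $\mathbb E\,\psi(\Xi_t)\ge\mathbb E\,\psi(\Xi_j)$ for fixed $j\le t$. The same cutoff argument, applied to $y^3$, shows that $\mathbb E\,\Xi^3\ge\mathbb EW_j^3$. By (10) the right side is unbounded in $j$. So $\mathbb EX^6=\infty$, and $X$ is neither constant nor Gaussian. ∎

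## I. Proof of Theorem 4

Fix $j\ge1$. Let $b_i^{(j)}(\rho)$ be the Bloch vectors after the $j$ layers closest to the input, and put

$$C^{[j]}(\rho)=\sum_iv_{t-j,i}\cdot b_i^{(j)}(\rho).$$

This is the sum over the paths that have weight one after each of the first $t-j$ layers. We find its limit, and then show that the other paths are negligible as $j\to\infty$.

**Step 1: the kernel.** For two inputs $\rho_l,\rho_{l'}$, let $k_i=b_i^{(j)}(\rho_l)\cdot b_i^{(j)}(\rho_{l'})/3$. We claim that

$$\frac1n\sum_ik_i\to f^{\circ j}(\kappa_{ll'})\quad\text{in }L^2.\tag{16}$$

Choose two qubits uniformly at random. With probability $1-\mathcal O(1/n)$, their backward light cones over $j$ layers are disjoint binary trees. The leaves are uniformly random distinct qubits, so their law is within $\mathcal O(1/n)$ of independent sampling in total variation.

At each gate of such a tree, both inputs are product states across the pair. If the overlaps on the two qubits are $k$ and $k'$, the two Pauli vectors in $\mathbb R^{15}$ have inner product $3k+3k'+9kk'$. The overlap on an outgoing qubit then has mean $(k+k'+3kk')/5$. With independent leaves, induction gives mean $f^{\circ j}(\kappa_{ll'})+o(1)$ at each root, and the two roots are independent. This gives the first two moments of the average in (16), and proves the claim.

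**Step 2: the limit of $C^{[j]}$.** Write $\xi_i=\xi_{t-j,i}$. These masses are exchangeable over $i\ge2$ and independent of the $k_i$, and $|k_i|\le1$. The variance formula for a randomly permuted sum gives

$$\mathbb E\Big(\sum_i\xi_ik_i-\frac{\Xi_{t-j}}n\sum_ik_i\Big)^2\le KI_{t-j}+o(1)\to0.$$

Condition on the masses and on the vectors $b_i^{(j)}$. Then $\lambda^{-(t-j)/2}(C^{[j]}(\rho_l))_l$ is a sum of independent centered vectors. Its covariance entries are the sums $\sum_i\xi_ik_i$, and its $i$-th term has norm at most $\sqrt{m\xi_i}$. By Supplemental Lemma 7, $\max_i\xi_i\to0$ in probability and $\Xi_{t-j}\Rightarrow W$. Lindeberg's theorem, applied conditionally, yields

$$\lambda^{-t/2}\big(C^{[j]}(\rho_l)\big)_l\ \Longrightarrow\ \sqrt W\,\mathcal N\big(0,\lambda^{-j}f^{\circ j}(\kappa)\big),\tag{17}$$

with $f^{\circ j}$ applied entrywise and the two factors independent. For a pure product input, the same estimates and $\mathbb E\,\Xi_{t-j}=1$ give

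$$\lambda^{-t}\,\mathbb E\big[(C^{[j]})^2\big]\to\lambda^{-j}\varepsilon,\qquad\varepsilon:=f^{\circ j}(1/3)\le K\lambda^j.\tag{18}$$

**Step 3: the other paths.** For a pure product input, (12) reads

$$\mathbb E[C_t^2]=\sum_Aw_{t-j}(A)\,\eta(|A|),\qquad\eta(a)=\tfrac23\big(T^j1(a)-2^{-a}\big).$$

Here $T^j1(a)$ is the mean purity of $a$ qubits after $j$ layers. For fixed $a$ their light cones are disjoint trees with probability tending to 1, so $T^j1(a)\to((1+3\varepsilon)/2)^a$. As $(1+3\varepsilon)/2\le4/5$, Taylor's theorem gives

$$\lim_n\eta(a)\le2\varepsilon\varphi(a)+K\varepsilon^2,$$

with $K$ independent of $a$ and $j$.

Choose $a_1$ with $(19/20)^{a_1/2}\le\varepsilon^2$. Since $T^j1\le T1$, Eq. (14) gives $\eta(a)\le\varepsilon^2$ for $a_1\le a\le n-a_1$. So, for large $n$, the bound $\eta(a)\le2\varepsilon\varphi(a)+K\varepsilon^2$ holds for all $0<a\le n-a_1$. Also $\eta(0)=0$. By (11), the sets with more than $n-a_1$ elements have total weight at most $2^{a_1+1-n}=o(\lambda^t)$. Finally, (15) and Supplemental Lemma 6 give

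$$\sum_{0<|A|<n}w_{t-j}(A)\varphi(|A|)\le\lambda^{t-j}\big(\tfrac12+Kt/n\big).$$

Combining these bounds with $u_{t-j}\le K\lambda^{t-j}$, we find

$$\limsup_n\lambda^{-t}\,\mathbb E[C_t^2]\le\lambda^{-j}(\varepsilon+K\varepsilon^2).$$

By path orthogonality and (18),

$$\limsup_n\lambda^{-t}\,\mathbb E\big[(C_t-C^{[j]})^2\big]\le K\lambda^j.\tag{19}$$

The expectation in (19) is the same for all pure product inputs, because the input layer absorbs single-qubit rotations. The difference $C_t-C^{[j]}$ is linear in $\rho$, so by convexity (19) also holds for mixed product inputs.

As $j\to\infty$, the covariance in (17) tends to $Q(\kappa)$ and the error in (19) tends to zero. This proves the convergence in Theorem 4. The moments of $W$ were computed in Section F. ∎
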